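\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{\indent \bf Theorem}[section]
\newtheorem{lemma}{\indent \bf Lemma}[section]
\newenvironment{proof}{\indent {\bf Proof.}}{\hfill$\Box$\bigskip}
\newenvironment{prooft}{\indent {\bf Proof of Theorem }}{\hfill$\Box$\bigskip}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bz}{\mathbf{0}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Ai}{\mathrm{Ai}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Rare congestion in homogeneous queueing systems under opportunistic scheduling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study rare states of a Markovian system in which one transmitter serves a longest connected queue among $n$ identical queues. The load $\lambda<1$ and the connection probability $q$ are fixed as $n\to\infty$. The empirical occupancy distribution in equilibrium is shown to satisfy a large deviation principle whose rate function is nonconvex and does not depend on $q$. We determine the limit of this distribution given that the system holds $xn$ packets, and find that almost all packets lie in distinct queues if and only if $x\le\lambda$. The probability that at least a fraction $x$ of the queues are nonempty is obtained within a factor $1+o(1)$ for $x<\lambda$. For $x>\lambda$ its logarithm is obtained through the term of order $n^{1/3}$, which involves the first zero of the Airy function.
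\end{abstract}

\section{Introduction}

We study how congestion arises when many identical queues share a transmitter over randomly varying on/off channels. The transmitter follows the LCQ policy of Tassiulas and Ephremides~\cite{TE}, which serves a longest connected queue. Alanyali and Dashouk~\cite{AD} found that a large system of this kind is almost empty: it holds $O(1)$ packets, no two of them in the same queue. We ask how far into the tail of the equilibrium distribution this description survives, and what replaces it. Namely, how unlikely is it to find a positive fraction of the queues backlogged, and how are the packets then spread over the queues?

Large deviations of opportunistic schedulers have been studied for a fixed number of queues, as either the overflow threshold~\cite{Shak,Ying} or the number of sources~\cite{SJK} grows. For a growing number of queues, Neely~\cite{Neely} bounds the mean delay of LCQ, and Dieker and Suk~\cite{DS} obtain fluid and diffusion limits for a randomized variant. The closest work on rare events is that of Budhiraja, Friedlander and Wu~\cite{BFW}, who prove a large deviation principle on finite time intervals for join-the-shortest-queue routing with many servers. Passage from finite intervals to equilibrium is not automatic when queue lengths are unbounded, as the counterexamples in~\cite{YS} show. We know of no earlier result on equilibrium large deviations of LCQ in the number of queues.

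Here we adopt the model of~\cite{AD}, with $n$ queues, arrival rate $\lambda\in(0,1)$ per queue, transmission rate $n$, and connection probability $q\in(0,1]$. Both $\lambda$ and $q$ are fixed throughout. We prove that the empirical occupancy distribution in equilibrium satisfies a large deviation principle with speed $n$. The rate function is the value of a control problem. It is not convex, and it is the same for every $q$.

The total occupancy was shown in~\cite{AD} to converge to the equilibrium of a birth-death process. We show that this approximation has vanishing {\em relative} error for all occupancies up to any fixed multiple of $n$. The reason behind it, that packets lie in distinct queues, fails sooner. Given that the system holds $xn$ packets, the fraction of queues with at least $k$ packets converges to $w_k(x)$, where $w_0\equiv1$ and
\begin{equation}
(1-\lambda)\frac{d}{dx}w_k=(w_{k-1}-\lambda)^+-(w_k-\lambda)^+,\qquad w_k(0)=0,\qquad k=1,2,\cdots.
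\label{eq.w}
\end{equation}
Hence level $k+1$ starts to fill exactly when a fraction $\lambda$ of the queues have reached level $k$. Between these thresholds the longest queue takes one of two values, and the birth-death law of~\cite{AD} reappears at the top level with a different load. As $x\to\infty$ the profile below the top becomes geometric.

The number of nonempty queues also changes its behavior at $\lambda n$. For $x\in(0,\lambda)$ the probability that it is at least $xn$ is asymptotic to an explicit multiple of $\lambda^{\lceil xn\rceil}$. For $x\in(\lambda,1]$ this probability is
\[\exp\left(-nI(x)-\kappa(x)n^{1/3}+o(n^{1/3})\right),\]
where $I$ and $\kappa$ are given in (\ref{eq.I}) and (\ref{eq.kappa}) and neither depends on $q$. The third derivative of $I$ jumps at $\lambda$.

Several of our tools are borrowed. The rate function is a quasipotential in the sense of~\cite{FW}. As in~\cite{BFW} we drive the system by a Poisson random measure and rely on uniqueness for controlled fluid equations. Exchanging the arrival and service rates is the classical description of congestion in a single queue~\cite{SW}. Airy corrections are known for Brownian motion with parabolic drift~\cite{Gro} and for branching processes with time-varying variance~\cite{MZ,Mal}, and our lower bound follows the blocking method of Mogul'skii~\cite{Mog}.

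Section~\ref{sec.model} specifies the model, and Section~\ref{sec.ldp} proves the large deviation principle. Sections~\ref{sec.total} and~\ref{sec.nonempty} treat the total occupancy and the number of nonempty queues. Section~\ref{sec.final} lists what remains open.

\section{Queueing Model}\label{sec.model}

Each of $n$ queues receives packets from its own Poisson stream of rate $\lambda$. Scheduling instants form an independent Poisson process of rate $n$. At each such instant every queue is connected with probability $q$, independently of all else, and one packet leaves a longest connected queue. The instant is {\em wasted} if no nonempty queue is connected. We write $p=1-q$, with $0^0=1$.

Let $m_k$ be the number of queues with at least $k$ packets, and put
\[u_k=m_k/n,\qquad s_k=\sum_{i\ge k}m_i.\]
Thus $s_1$ is the total occupancy and $m_1=s_1-s_2$ is the number of nonempty queues. The state $\bu=\{u_k\}$ belongs to the set $U_o$ of sequences with $1=u_0\ge u_1\ge\cdots\ge0$ and $\|\bu\|=\sum_{k\ge1}|u_k|<\infty$. We give $U_o$ the metric $\|\bu-\bu'\|$ and denote the empty state by $\bz$. As in~\cite{AD}, $m_k$ increases at rate $n\lambda(u_{k-1}-u_k)$ and decreases at rate $n(p^{m_{k+1}}-p^{m_k})$.

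We construct the process by ranking the queues in decreasing order of length. Each arrival carries an independent mark $y$, uniform on $(0,1]$, and each scheduling instant carries an independent mark $G$ with $P(G>j)=p^j$ for $j\ge0$. For every $k\ge1$,
\begin{equation}
\mbox{an arrival raises $s_k$ iff $y\le u_{k-1}$;}\qquad
\mbox{a scheduling instant lowers $s_k$ iff $G\le m_k$.}
\label{eq.marks}
\end{equation}
Arrivals and scheduling instants are called {\em events}. The states at successive events form a Markov chain with the same equilibrium, each event being an arrival with probability $\lambda/(1+\lambda)$.

The symbols $P_n,E_n$ refer to the system in equilibrium, and $P_n^0,E_n^0$ to the system started empty. The generator is denoted by $\cL$. Positive constants $c,C$ do not depend on $n$ and may change between lines.

\begin{lemma}\label{lemma.apriori}
For all large $n$ the process is positive recurrent, $E_n[\lambda^{-s_1/2}]\le C$, and for every set $A$ and every $T>0$
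\begin{equation}
cP_n^0(\bu(T)\in A)\le P_n(\bu\in A)\le\sup_{t\le T}P_n^0(\bu(t)\in A)+Ce^{-cnT}.
\label{eq.sandwich}
\end{equation}
The constants depend only on $\lambda$ and $q$.
\end{lemma}

\begin{proof}
Let $z=\lambda^{-1/2}$, choose an integer $j\ge1$ with $p^j\le(1-\sqrt\lambda)/2$, and put $\zeta=z^j$. Let $X_i$ be the queue lengths and $X$ their maximum. If $m_1<j$ then $z^{s_1}\le\zeta^X$. Therefore
\[\cL z^{s_1}=-n(1-\sqrt\lambda)(1-\sqrt\lambda-p^{m_1})z^{s_1}\le-cnz^{s_1}+n\zeta^X.\]
Let $g=\sum_i(\zeta^{X_i}-1)$. All but $2j$ queues have length at most $s_1/(2j)$, so $g\le2j\zeta^X+s_1z^{s_1/2}\le C(\zeta^X+z^{s_1})$. A longest queue is served at rate at least $nq$, so
\[\cL g\le\lambda(\zeta-1)(n+g)-nq(1-1/\zeta)(\zeta^X-1).\]
For large $n$ the function $f=z^{s_1}+2g/(q(1-1/\zeta))$ thus satisfies $\cL f\le-cnf+Cn$. Foster's criterion gives positive recurrence and $E_n[f]\le C$. Since $qP_n(s_1=i+1)\le\lambda P_n(s_1=i)$ and $s_1$ is tight, $P_n(s_1=0)\ge c$. This gives the left inequality in~(\ref{eq.sandwich}).

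The bounded function $\chi=1-(q/4)^{s_1}$ satisfies $\cL\chi\le-2n(q/4)^{s_1}$ when $s_1\ge1$. For a large constant $b$ it follows that $\cL(f+b\chi)\le-cn(f+b\chi)$ at every nonempty state. Hence the stationary process avoids $\bz$ during $[0,T]$ with probability at most $Ce^{-cnT}$. The strong Markov property gives the right inequality.
\end{proof}

\section{Large deviations}\label{sec.ldp}

A {\em control} on $[0,T]$ is a pair of nonnegative integrable functions, $a(t,y)$ on $[0,T]\times[0,1]$ and $\sigma(t)$ on $[0,T]$. They represent the intensities of marked arrivals and of scheduling instants. With $\ell(a,b)=a\log(a/b)-a+b$, the cost of the control is
\[J(a,\sigma)=\int_0^T\!\!\int_0^1\ell(a,\lambda)\,dy\,dt+\int_0^T\ell(\sigma,1)\,dt.\]
A {\em trajectory} of the control is a map $\bv:[0,T]\to U_o$ with $\bv(0)=\bz$ and absolutely continuous coordinates such that, for some nonnegative measurable functions $\sigma_0,\sigma_1,\cdots$ with sum $\sigma$ and for almost all $t$,
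\begin{equation}
\frac{d}{dt}v_k=\int_{v_k}^{v_{k-1}}a(t,y)\,dy-\sigma_k,\qquad\sigma_{k-1}v_k=0,\qquad k=1,2,\cdots.
\label{eq.fluid}
\end{equation}
Here $\sigma_k$ is the service given to queues of length $k$. Let $V(\bu)$ be the infimum of the cost over all $T\ge0$ and all controls that have a trajectory with $\bv(T)=\bu$.

\begin{theorem}\label{thm.ldp}
The function $V$ has compact level sets in $U_o$, and the infimum that defines it is attained when finite. For open $O\subset U_o$ and closed $F\subset U_o$,
\[\liminf_{n\to\infty}\frac1n\log P_n(\bu\in O)\ge-\inf_OV,\qquad
\limsup_{n\to\infty}\frac1n\log P_n(\bu\in F)\le-\inf_FV.\]
\end{theorem}

The proof rests on a deterministic lemma. Consider a realization of the marked events in $[0,T]$. Call it {\em regular} if at most $n^{2/3}$ of its marks $G$ exceed $\sqrt n$. Its {\em input} is the pair of measures that place mass $1/n$ at each arrival $(t,y)$ and at each scheduling instant, respectively. Pairs of measures carry the weak topology, and a control is identified with $(a\,dt\,dy,\sigma\,dt)$.

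\begin{lemma}\label{lemma.cont}
Each control has exactly one trajectory, and it is continuous in $U_o$. If the inputs of regular realizations converge to the control along a subsequence of $\{n\}$, then the paths $\bu(\cdot)$ that they generate from $\bz$ converge to this trajectory uniformly on $[0,T]$.
\end{lemma}

\begin{proof}
Let $\bv$ and $\bar\bv$ be two trajectories. Write $A_k=\int_0^{v_k}a\,dy$ and $\Sigma_k=\sum_{i\ge k}\sigma_i$, and similarly for $\bar\bv$. Then $v_k'=A_{k-1}-A_k-\Sigma_k+\Sigma_{k+1}$. If $v_k>\bar v_k$ then $A_k\ge\bar A_k$ and $\Sigma_k=\sigma\ge\bar\Sigma_k$. Multiply $v_k'-\bar v_k'$ by the sign of $v_k-\bar v_k$, or by the sign of $\Sigma_k-\bar\Sigma_k$ on the set where $v_k=\bar v_k$. The two derivatives agree almost everywhere on that set, so
\[\frac{d}{dt}|v_k-\bar v_k|\le|A_{k-1}-\bar A_{k-1}|-|A_k-\bar A_k|-|\Sigma_k-\bar\Sigma_k|+|\Sigma_{k+1}-\bar\Sigma_{k+1}|.\]
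Since $A_0=\bar A_0$, summation gives $\sum_{k\le K}|v_k(t)-\bar v_k(t)|\le\int_0^T|\Sigma_{K+1}-\bar\Sigma_{K+1}|$. The right side vanishes as $K\to\infty$ by dominated convergence. This proves uniqueness.

Now take regular realizations whose inputs converge to the control. They have at most $Cn$ arrivals, so $u_{k-1}\le C/(k-1)$ at all times. By~(\ref{eq.marks}) the number of arrivals that raise $s_k$, divided by $n$, has upper limit at most
\begin{equation}
\int_0^T\!\!\int_0^1 1\{y\le C/(k-1)\}\,a\,dy\,dt,
\label{eq.tail}
\end{equation}
which vanishes as $k\to\infty$. Also $n\|\bu(t)-\bu(t')\|$ is at most the number of events between $t$ and $t'$. By the Arzel\`a--Ascoli argument every subsequence has a further subsequence along which $\bu(\cdot)$ converges uniformly to a continuous path $\bv(\cdot)$ in $U_o$.

We may assume that the scaled counting measure of the instants that lower $m_k$ also converges for each $k\ge1$, as does that of the wasted instants. The limits have densities $\sigma_k$ and $\sigma_0$. Their sum is $\sigma$, because (\ref{eq.tail}) also bounds the scaled number of instants that lower $s_k$. On a compact interval where $v_k>0$ we eventually have $m_k>\sqrt n$, so regularity forces $\sigma_{k-1}=0$ there. Finally, the arrivals that raise $m_k$ are those between the graphs of $u_k(t-)$ and $u_{k-1}(t-)$. These graphs converge uniformly and the limit input is absolutely continuous, so the scaled count converges to the time integral of the first term in~(\ref{eq.fluid}). Hence $\bv(\cdot)$ is a trajectory, and uniqueness gives convergence of the whole sequence. Existence follows because every control is a limit of inputs of realizations in which all marks $G$ equal 1.
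\end{proof}

\begin{prooft}{\bf\ref{thm.ldp}.}
Lemma~\ref{lemma.cont} implies the following, by contradiction. Given $\eps>0$, each control has an open neighborhood such that for large $n$ every regular realization with input in the neighborhood generates a path within $\eps$ of the trajectory. In particular the trajectory depends continuously on the control.

We use the standard fact that a Poisson random measure of intensity $n\nu$, with $\nu$ a finite measure on a compact metric space, satisfies after division by $n$ a large deviation principle in the weak topology (see~\cite{Leo}). The rate function is $\int\ell(d\mu/d\nu,1)\,d\nu$ for $\mu\ll\nu$ and infinite otherwise, and it has compact level sets. So the input satisfies such a principle with rate function $J$. For large $n$ a realization fails to be regular with probability at most $(nTp^{\lfloor\sqrt n\rfloor})^{n^{2/3}}$, which is superexponentially small.

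If a control has $\bv(T)\in O$, the preceding two paragraphs show that $P_n^0(\bu(T)\in O)\ge e^{-nJ-o(n)}$. The lower bound follows from~(\ref{eq.sandwich}).

Let $0\le b<\inf_FV$ and fix $T$. The trajectory of each control in the compact set $\{J\le b\}$ stays at a positive distance from $F$. Cover this set by finitely many of the above neighborhoods, each with $\eps$ smaller than the corresponding distance. For large $n$ a regular realization that visits $F$ has its input outside their union. Hence $\sup_{t\le T}P_n^0(\bu(t)\in F)\le e^{-nb+o(n)}$, and the upper bound follows from~(\ref{eq.sandwich}) with $cT>b$.

It remains to consider the level sets. Discarding the part of a control before the last visit of its trajectory to $\bz$ does not raise its cost. For the remaining part $\sigma_0=0$, and summing~(\ref{eq.fluid}) gives
\begin{equation}
\int\!\!\int a-\int\sigma=\|\bv(T)\|.
\label{eq.mass}
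\end{equation}
Apply $\ell(a,b)\ge a\log z-b(z-1)$ with $z=\lambda^{-1/2}$ to the first term of $J$, and with $z=\lambda^{1/2}$ to the second. By~(\ref{eq.mass}) this yields $J\ge T(1-\sqrt\lambda)^2$. Conversely a control can be lengthened for free by starting with $(a,\sigma)=(\lambda,1)$, whose trajectory stays at $\bz$. So wherever $V\le b$ we may compute $V$ with the single horizon $T=(b+1)/(1-\sqrt\lambda)^2$. For this horizon the infimum is attained, and $\{V\le b\}$ is the image of the compact set $\{J\le b\}$ under a continuous map.
\end{prooft}

\section{Total occupancy}\label{sec.total}

For $\rho\in[0,1)$ let $\pi_\rho$ be the equilibrium distribution of the birth-death process with birth rate $\rho$ and death rate $1-p^j$ at state $j$. By Euler's identity
\[\pi_\rho(j)=\frac{\psi(\rho)\rho^j}{\prod_{i=1}^j(1-p^i)},\qquad\mbox{where }\psi(\rho)=\prod_{i\ge0}(1-\rho p^i).\]
The limit of the total occupancy identified in~\cite{AD} is $\pi_\lambda$.

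\begin{theorem}\label{thm.ratio}
For every $M>0$, $P_n(s_1=j)/\pi_\lambda(j)\to1$ uniformly over $0\le j\le Mn$.
\end{theorem}

\begin{proof}
Let $h_j=E_n[p^{m_1}\mid s_1=j]$. Balancing the flows between $j-1$ and $j$ gives
\begin{equation}
(1-h_j)P_n(s_1=j)=\lambda P_n(s_1=j-1),
\label{eq.cross}
\end{equation}
so $P_n(s_1=j)\ge c\lambda^j$. Balance for $s_2$ gives $qP_n(s_2\ge1)\le E_n[u_1]\le C/n$. Hence $h_j\to p^j$ for each fixed $j$.

To dominate $h_j$, choose $M'$ with $\lambda^{M'/2}\le(\lambda/4)^M$, and then $k$ with $\eta=M'/(q(k-1))\le(\lambda/4)^2$. Since $u_{k-1}\le s_1/(n(k-1))$, balance for $s_k$ gives
\[P_n(s_k\ge l+1)\le q^{-1}E_n[u_{k-1};s_k\ge l]\le\eta P_n(s_k\ge l)+q^{-1}P_n(s_1>M'n).\]
By Lemma~\ref{lemma.apriori}, $P_n(s_k\ge l)\le\eta^l+C(\lambda/4)^{Mn}$. If $s_1=j$ and $m_1\le j/(2k)$ then $s_k\ge j/2$. Consequently
\[h_j\le p^{j/(2k)}+C4^{-j},\qquad1\le j\le Mn.\]
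As $h_j\le p<1$ for $j\ge1$, dominated convergence shows that the sum of $|\log(1-h_j)-\log(1-p^j)|$ over $1\le j\le Mn$ tends to 0. By~(\ref{eq.cross}) the ratio in the theorem is $(1+o(1))P_n(s_1=0)/\pi_\lambda(0)$, uniformly in $j\le Mn$. Both distributions give mass $1-o(1)$ to this range, so the ratio tends to 1.
\end{proof}

The equations~(\ref{eq.w}) can be solved one at a time. Induction on $k$ shows that there are thresholds $0=x_0<x_1<\cdots$ such that $w_k$ vanishes up to $x_{k-1}$, then increases strictly towards 1 while staying below $w_{k-1}$, and equals $\lambda$ at $x_k$. Since $w_k'\le1$, the thresholds are at least $\lambda$ apart. Summing~(\ref{eq.w}) gives $\|\bw(x)\|=x$. For example $x_1=\lambda$, and $w_1(x)=1-(1-\lambda)e^{-(x-\lambda)/(1-\lambda)}$ for $x\ge\lambda$.

\begin{theorem}\label{thm.shape}
Let $j_n$ be integers with $j_n/n\to x\in(0,\infty)$.

a) $V(\bu)\ge\|\bu\|\log(1/\lambda)$, with equality if and only if $\bu=\bw(\|\bu\|)$. In particular $V$ is not convex.

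b) For every $\eps>0$, $P_n(\|\bu-\bw(x)\|\ge\eps\mid s_1=j_n)$ is exponentially small in $n$.

c) Suppose that $x_{K-1}<x<x_K$. Given $s_1=j_n$, the probability that $m_{K+2}=0$ tends to 1, and the distribution of $m_{K+1}$ converges to $\pi_\rho$ with $\rho=w_K(x)/\lambda$.
\end{theorem}

In the setting of part c) the longest queue therefore has length $K$ with limiting probability $\psi(\rho)$, and length $K+1$ otherwise.

\begin{proof}
a) Suppose $V(\bu)<\infty$ and take an optimal control that satisfies~(\ref{eq.mass}). The cost of any control that satisfies~(\ref{eq.mass}) and ends at $\bu$ can be rewritten as
\[J(a,\sigma)=\|\bu\|\log(1/\lambda)+\int\!\!\int\ell(a,1)+\int\ell(\sigma,\lambda).\]
This gives the inequality, and the last two terms vanish only for the control $(1,\lambda)$. The trajectory of that control is $\bv(t)=\bw((1-\lambda)t)$. Indeed (\ref{eq.fluid}) holds with $\sigma_0=0$ and $\sigma_k=\min\{v_{k-1},\lambda\}-\min\{v_k,\lambda\}$, because $v_{k+1}>0$ implies $v_k>\lambda$. If $V$ were convex then the set on which equality holds would be convex, but the curve $\bw$ is not a straight line.

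b) Let $F_\delta$ be the closed set on which $|\,\|\bu\|-x|\le\delta$ and $\|\bu-\bw(x)\|\ge\eps$. By part a) and compactness of level sets, $\inf_{F_\delta}V>x\log(1/\lambda)$ for small $\delta$. The claim follows from Theorems~\ref{thm.ldp} and~\ref{thm.ratio}.

c) By part b) there are $\delta_n\to0$, with $\delta_n^2n\to\infty$, such that
\begin{equation}
P_n(\|\bu-\bw(j/n)\|\le\delta_n^2\mid s_1=j)\to1\quad\mbox{uniformly over }j/n\in[x/2,2x].
\label{eq.typical}
\end{equation}
Observe the stationary system over $L=\lceil\delta_nn\rceil$ events, conditioned on ending with $s_1=j_n$. We compare it with the following law $Q$. Draw $L$ independent events with the usual marks, each an arrival with probability $1/(1+\lambda)$. Let $\Delta$ be the number of arrivals minus the number of scheduling instants. Then draw the initial state from $P_n(\,\cdot\mid s_1=j_n-\Delta)$ and apply the events to it.

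On outcomes with no wasted instant, the likelihood ratio of the conditioned system to $Q$ is $\lambda^\Delta P_n(s_1=j_n-\Delta)/P_n(s_1=j_n)$. It tends to 1 uniformly by Theorem~\ref{thm.ratio}. By~(\ref{eq.typical}), with $Q$-probability tending to 1 we have $s_{K+1}\le\delta_n^2n$ initially, and
\[|u_K-w_K(x)|\le\eps_n,\qquad u_{K+1}\le\eps_n,\qquad u_1\ge c\]
throughout, for some deterministic $\eps_n\to0$. In particular waste has vanishing $Q$-probability. So the two laws are asymptotically equal in total variation, and we may work under $Q$.

We bound $s_{K+1}$ and $s_{K+2}$ by chains that depend only on the events. Start $Y^-$ at 0, and start $Y^+$ and $Z$ at $\lceil\delta_n^2n\rceil$. An arrival raises $Y^\pm$ if $y\le w_K(x)\pm\eps_n$, and raises $Z$ if $y\le\eps_n$. A scheduling instant lowers $Y^-$ if $G\le Y^-$, lowers $Y^+$ if $G\le Y^+-Z$, and lowers $Z$ if $G=1\le Z$. Since $m_{K+1}=s_{K+1}-s_{K+2}$, rule~(\ref{eq.marks}) preserves the inequalities
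\[Y^-\le s_{K+1}\le Y^+,\qquad s_{K+2}\le Z\]
on the event just described. Also $Y^-\le Y^+$ always.

Choose $\theta>1$ with $\theta w_K(x)<\lambda$ and $\theta-1<\lambda q/2$. The mean relative increment of $f=\theta^{Y^+}2^Z$ in one step, multiplied by $1+\lambda$, is at most
\[w_K(x)(\theta-1)+O(\eps_n)-
\begin{cases}\lambda q/2&\mbox{if }Z\ge1,\\ \lambda(1-p^{Y^+})(1-1/\theta)&\mbox{if }Z=0.\end{cases}\]
Hence the conditional mean of $f$ after a step is at most $(1-c)f+C$. Initially $\log f=o(L)$, so the mean of $f$ is bounded by a constant from step $L/2$ on. The chains are thus tight at step $L-l$, uniformly in the fixed number $l$. Over the last $l$ steps they agree, with probability tending to 1, with the chains in which $\eps_n$ is replaced by 0. In those chains $Z$ is absorbed at 0, and then each of $Y^\pm$ is an aperiodic birth-death chain with equilibrium $\pi_\rho$. Letting $n\to\infty$ and then $l\to\infty$ completes the proof.
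\end{proof}

The last result of this section describes heavy congestion. Let $\gamma$ be the root in $(0,1)$ of $1-\gamma=e^{-\gamma/(1-\lambda)}$.

\begin{theorem}\label{thm.wave}
As $k\to\infty$, $x_k-k\to-(1-\lambda)/\gamma$ and
\[\sup_{x\ge x_k}\left|1-w_k(x)-(1-\lambda)(1-\gamma)^{x-x_k}\right|\to0.\]
\end{theorem}

\begin{proof}
Let $\tau=1/(1-\lambda)$, set $w_k(x)=0$ for $x<0$ and $k\ge0$, and define the convex functions
\[W_k(t)=\tau\int_{-\infty}^t\left(w_k(k+r/\tau)-\lambda\right)^+dr.\]
Then $W_0(t)=t^+$, and integrating~(\ref{eq.w}) gives $\tau w_k(k+t/\tau)=W_{k-1}(t+\tau)-W_k(t)$. Since $W_k$ vanishes until $w_k$ reaches $\lambda$,
\begin{equation}
W_k'(t)+W_k(t)=(W_{k-1}(t+\tau)-\lambda\tau)^+.
\label{eq.rec}
\end{equation}
Equivalently $W_k(t)=E[(W_{k-1}(t+\tau-\xi)-\lambda\tau)^+]$, where $\xi$ is exponential with mean 1. This recursion preserves order, and $W_1(t)=E[(t+1-\xi)^+]\ge W_0(t)$. Let $W^*(t)=t+e^{-1-\gamma t}/\gamma$ for $t\ge-1/\gamma$ and $W^*(t)=0$ otherwise. Substitution shows that $W^*$ is a fixed point, and $W^*\ge W_0$. Hence $W_k$ increases to a convex fixed point $W$ with $W_0\le W\le W^*$.

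Let $t_*$ be the last zero of $W$. By~(\ref{eq.rec}) the function $h(t)=W'(t)-1+e^{-\gamma(t-t_*)}$ is continuous, vanishes at $t_*$ and at infinity, and satisfies $h'(t)=h(t+\tau)-h(t)$ for $t>t_*$. A nonzero global extremum of $h$ on $[t_*,\infty)$, attained at $t$, would recur at $t+\tau,t+2\tau,\cdots$, which is impossible. So $h=0$. Since $W(t)-t\to0$ it follows that $t_*=-1/\gamma$ and $W=W^*$.

By convexity the distribution functions $W_k'$ converge to the derivative of $W^*$, and the convergence is uniform since the limit is continuous. Finally $W_{k-1}(\tau(x_k-k)+\tau)=\lambda\tau=W^*(\tau-1/\gamma)$, so $\tau(x_k-k)\to-1/\gamma$. These two limits give the theorem.
\end{proof}

\section{Nonempty queues}\label{sec.nonempty}

Let $-\alpha=-2.338\cdots$ be the largest zero of the Airy function $\Ai$. Put
\[D(u)=\sqrt{\lambda u},\qquad\phi(u)=1+\lambda-2D(u),\qquad R(u)=\frac{\phi(u)}{\lambda(1-u)},\]
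and define
\begin{eqnarray}
I(x)&=&\int_0^x\log R(u\vee\lambda)\,du,\qquad0\le x\le1,\label{eq.I}\\
\kappa(x)&=&\frac{3\alpha}{2(4\lambda)^{1/3}}\left((1-\lambda)^{2/3}-\phi(x)^{2/3}\right),\qquad\lambda\le x\le1.\label{eq.kappa}
\end{eqnarray}
We have $R(\lambda)=1/\lambda$ and $R'(u)=(1-\sqrt{\lambda/u})(1-\sqrt{\lambda u})/(\lambda(1-u)^2)$. So $R'(\lambda)=0$ and $R$ increases on $[\lambda,1)$. The function $I$ equals $x\log(1/\lambda)$ up to $\lambda$, where its third derivative jumps from 0 to $1/(2\lambda(1-\lambda))$.

\begin{theorem}\label{thm.nonempty}
a) If $j_n$ are integers with $j_n/n\to x\in(0,\lambda)$, then
\[\lim_{n\to\infty}\lambda^{-j_n}P_n(m_1\ge j_n)=\frac{\psi(\lambda)\,\psi(x/\lambda)}{(1-\lambda)\,\psi(p)\,\psi(x)}.\]

b) If $x\in(\lambda,1]$, then
\[\log P_n(m_1\ge xn)=-nI(x)-\kappa(x)n^{1/3}+o(n^{1/3}).\]
Moreover, given $m_1\ge xn$, $(s_1-xn)/n^{1/3}\to0$ in probability.
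\end{theorem}

An informal account of part b) may help. Once $u_1$ passes $\lambda$, following the curve $\bw$ would spend packets on queues that are already nonempty. It is cheaper to keep only a small stock $s_2$ of such packets. Since LCQ serves this stock first, it shields the queues that hold one packet. The stock performs a random walk that must avoid zero and is penalized by its area, which confines it to heights of order $n^{1/3}$.

We prove the two bounds in part b) separately. Throughout, $N=n^{1/3}$ and $\beta(u)=(\phi(u)/(2uD(u)))^{1/3}$. Integration with $d\phi=-\sqrt{\lambda/u}\,du$ shows that
\begin{equation}
\kappa(x)=\alpha\int_\lambda^x\frac{D\beta^2}{\phi}\,du.
\label{eq.kappa2}
\end{equation}

\begin{lemma}\label{lemma.upper}
For $x\in(\lambda,1]$ and $\theta\ge0$,
\[P_n(m_1\ge xn,\ s_1\ge xn+\theta N)\le\lambda^{\theta N/2}e^{-nI(x)-\kappa(x)N+o(N)}.\]
\end{lemma}

\begin{proof}
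Start the system empty, together with an auxiliary variable $m=0$, and let $Y=s_1-m$. An arrival raises $m$ if $y>m/n$ and raises $Y$ otherwise. A departure lowers $Y$ if $Y\ge1$ and lowers $m$ otherwise. Then $m_1\le m$ at all times. Indeed, when $m_1=m$ arrivals affect both in the same way, and a departure lowers $m$ only if $m_1=s_1$, in which case it lowers $m_1$ too. In this proof $u=m/n$ and $z=Y/N$.

Fix a small $\delta>0$ and let $H(\zeta)=\Ai(\zeta-\alpha+\delta)+\eta$ for $\zeta\ge-\delta$. Here $\eta>0$ is so small that $\alpha\eta\le\delta\Ai(\zeta-\alpha+\delta)$ on $[0,\alpha]$. Then $H\ge\eta$, the function $H$ and its first three derivatives are bounded, and the Airy equation gives $H''+(\alpha-2\delta)H\le\zeta H$ for $\zeta\ge0$. Choose a smooth function $\tilde\beta$ with $0\le\tilde\beta\le\beta$ that vanishes on $[0,\lambda+\delta]$ and equals $\beta$ on $[\lambda+2\delta,1]$. Let $\tilde\kappa(u)=(\alpha-2\delta)\int_0^uD\tilde\beta^2/\phi$. For a sufficiently large constant $z_0$,
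\begin{equation}
D\tilde\beta^2\frac{H''(\tilde\beta z)}{H(\tilde\beta z)}+\phi\tilde\kappa'\le\frac{\phi}{2u}\min\{z,z_0\},\qquad u\in[\lambda,1],\ z\ge0,
\label{eq.super}
\end{equation}
because the left side is bounded and is at most $D\tilde\beta^3z\le\phi z/(2u)$.

Define
\[F(m,Y)=D(u\vee\lambda)^{-Y}H(\tilde\beta(u)z)\,e^{N\tilde\kappa(u)}\prod_{i=0}^{m-1}R\left(\frac in\vee\lambda\right).\]
By monotonicity of $R$, the logarithm of the product lies between $nI(u)-O(\log n)$ and $nI(u)\le mI(1)$. In particular $F\le C^{1+s_1}$. Let $F^-$ be the value of $F$ after a departure. We claim that, uniformly over nonempty states,
\begin{equation}
\frac{\lambda(1-u)F(m+1,Y)+\lambda uF(m,Y+1)+F^-}{F(m,Y)}\le1+\lambda+o(N/n),
\label{eq.claim}
\end{equation}
where the first term is absent if $m=n$.

We may replace $F^-$ by $F(m,Y-1)$ even when $Y=0$. In that case $F^-/F\le\lambda$, whereas $F(m,-1)/F(m,0)\ge\lambda$ for large $n$, since either $\tilde\beta(u)=0$ or $D(u)\ge\sqrt{\lambda(\lambda+\delta)}$. For $u<\lambda$ the three terms in~(\ref{eq.claim}) are now at most $1-u$, $u$ and $\lambda$. For $u\ge\lambda$, raising $m$ multiplies $D^{-Y}$ by at most $e^{-Y/(2m+2)}$ and $H$ by at most $e^{Cz/n}$. The product of these factors is at most $\exp(-(1-o(1))N\min\{z,z_0\}/(2nu))$. So the first term is at most
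\[\phi+\frac Nn\left(\phi\tilde\kappa'-\frac{\phi}{2u}\min\{z,z_0\}+o(1)\right).\]
The other two terms add up to
\[D\,\frac{H(\tilde\beta z+\tilde\beta/N)+H(\tilde\beta z-\tilde\beta/N)}{H(\tilde\beta z)}
=2D+\frac Nn\left(D\tilde\beta^2\frac{H''(\tilde\beta z)}{H(\tilde\beta z)}+o(1)\right).\]
Since $\phi+2D=1+\lambda$, inequality~(\ref{eq.super}) proves~(\ref{eq.claim}).

A scheduling instant is wasted with probability $p^{m_1}$, so (\ref{eq.claim}) gives $\cL F\le(o(N)+np^{m_1})F$ for the joint process. This also holds at the empty state. Let $h=\lfloor\log^2n\rfloor$. For large $n$, $np^{m_1}\le1$ when $m_1>h$. When $m_1\le h$, all packets present have arrived at some set of $h$ queues, so for $t\le T$
\[E_n^0[F(t);m_1(t)\le h]\le Cn^he^{ChT}=e^{o(N)}.\]
Gronwall's inequality yields $\sup_{t\le T}E_n^0[F(t)]\le e^{o(N)}$ for each fixed $T$.

On the event in the lemma $m\ge xn$. Both $R$ and $1/D$ are at least $\lambda^{-1/2}$, so on that event
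\[\log F\ge nI(x)+N\tilde\kappa(x)+(\theta N/2)\log(1/\lambda)-O(\log n).\]
Apply Markov's inequality, and then (\ref{eq.sandwich}) with $cT>I(1)$. As $\delta\to0$, $\tilde\kappa(x)\to\kappa(x)$ by~(\ref{eq.kappa2}).
\end{proof}

\begin{lemma}\label{lemma.lower}
For $x\in(\lambda,1]$, $P_n(m_1\ge xn)\ge e^{-nI(x)-\kappa(x)N-o(N)}$.
\end{lemma}

\begin{proof}
By a union bound it suffices to prove the same estimate for the probability that the stationary system reaches $m_1\ge xn$ within $2n^2$ events. Fix a small $\eps>0$. The constants in terms written $O(\eps N)$ do not depend on $\eps$.

{\em Step 1: approaching $\lambda n$.} By Theorems~\ref{thm.ratio} and~\ref{thm.shape}.c, the state with $m_1=\lfloor\lambda n/2\rfloor$ and $s_2=0$ has equilibrium probability at least $c\lambda^{m_1}$. Start there, and change the probability of an arrival to $1/(1+\lambda)$. Stop when $m_1$ reaches $m_*=\lfloor\lambda n-n^{3/4}\rfloor$. Stop earlier if an instant is wasted, if $s_3\ge2$, if $s_2>n^{0.3}$, if $m_1<\lambda n/4$, or if $4n/(1-\lambda)$ events have occurred.

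Each early stop has vanishing probability. Waste has probability $O(np^{\lambda n/4})$. The variable $s_3$ rises with probability at most $n^{-0.7}$ per event and, when positive, falls with probability at least $c$. So it reaches 2 with probability $O(n^{-0.4})$. When $s_2\ge\log^2n$, the ratio of its up and down probabilities is at most $(\lambda-n^{-1/4})/(\lambda(1-p^{s_2-1}))\le1-n^{-1/4}$. So it exceeds $n^{0.3}$ with probability $O(n\exp(-n^{0.05}/2))$. The last two stops are then unlikely because $s_1=m_1+s_2$ is a random walk with drift $(1-\lambda)/(1+\lambda)$.

In the absence of waste, the likelihood ratio of the original law to the changed one is $\lambda$ raised to the increment of $s_1$. So the stationary system reaches a state with $m_1=m_*$ and $s_2\le n^{0.3}$ in $O(n)$ events with probability at least $\lambda^{m_*}e^{-o(N)}$. Next require scheduling instants with $G=1$ until $s_2=0$, followed by $\lfloor2\eps N/\beta(\lambda)\rfloor$ arrivals to queues with one packet. This costs a factor $e^{-O(\eps N)}$ and leaves $s_3=0$.

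{\em Step 2: removing the channels.} Consider a path of $(m_1,s_2)$ from this state that has at most $n^2$ steps, of types $(1,0)$, $(0,1)$ and $(0,-1)$, and along which $s_2/N$ stays in a fixed compact subset of $(0,\infty)$. With $u=m_1/n$, give these steps the respective weights
\begin{equation}
\frac{\lambda(1-u)}{1+\lambda},\qquad\frac{\lambda u}{1+\lambda},\qquad\frac1{1+\lambda}.
\label{eq.weights}
\end{equation}
We claim that the system follows the path with probability $1-o(1)$ times the product of the weights, uniformly over such paths.

The product is the probability that the events have the prescribed types and that each mark $y$ is on the prescribed side of $u$. Condition on this. The path is then followed provided that $G\le m_2$ at every scheduling instant. Divide the steps that change $s_2$ into consecutive windows of length $\lfloor\sqrt n\rfloor$. Each complete window contains at least $\sqrt n/3$ scheduling instants, since $s_2\le CN$. With probability $1-o(1)$ all of the following hold: every $G$ is at most $\log^2n$; every complete window has at least 40 marks $G=1$; and every window has fewer than 20 marks $y\le CN/n$. The last property fails with probability $O(n^{-20/6})$ per window. Only marks $y\le CN/n$ can raise $s_3$. By induction over windows, $s_3$ starts each window below 20, stays below 40, and visits 0 in each complete window. Hence $m_2=s_2-s_3>\log^2n$ throughout, which proves the claim.

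{\em Step 3: summing over paths.} Let $Q$ be the law of the walk that takes the three steps with probabilities $\phi(u)/(1+\lambda)$, $D(u)/(1+\lambda)$ and $D(u)/(1+\lambda)$, until $m_1$ reaches $m^*=\lceil xn\rceil$. Let $Y_m$ be the value of $s_2$ when $m_1$ first equals $m$ in this walk. The ratio of the weight~(\ref{eq.weights}) of a path to its $Q$-probability is
\[\prod_{m=m_*}^{m^*-1}R(m/n)^{-1}D(m/n)^{Y_{m+1}-Y_m}.\]
Since $R'(\lambda)=0$, replacing $R(m/n)$ by $1/\lambda$ for $m<\lambda n$ changes the logarithm by $O(n^{1/4})$. For paths as in Step 2 that end with $s_2=O(\eps N)$, summation by parts therefore shows that the ratio equals
\begin{equation}
\lambda^{-m_*}\exp\left(-nI(x)-\sum_{m=m_*}^{m^*-1}\frac{Y_m}{2m}+O(\eps N)\right).
\label{eq.area}
\end{equation}

Let $B$ be a Brownian motion with generator $d^2/dz^2$, and let $\alpha_\eps$ be the smallest Dirichlet eigenvalue of $-d^2/dz^2+z$ on $(\eps/2,1/\eps)$. As $\eps\to0$, $\alpha_\eps$ decreases to the corresponding eigenvalue on $(0,\infty)$, which is $\alpha$. By the Feynman--Kac formula and the eigenfunction expansion there is $b>0$ such that
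\begin{equation}
\inf_{z\in[\eps,4\eps]}E_z\left[e^{-\int_0^bB};\ \frac\eps2<B<\frac1\eps\mbox{ on }[0,b],\ 2\eps<B(b)<3\eps\right]>e^{-(\alpha_\eps+\eps)b}.
\label{eq.FK}
\end{equation}

Divide the range of $m$ into blocks, where a block that starts at $m=nu$ has length $\lfloor bN^2\phi(u)/(D(u)\beta(u)^2)\rfloor$. Under $Q$, $s_2$ takes a geometric number of symmetric steps, with mean $2D/\phi$, between consecutive increments of $m_1$. By Donsker's theorem $\beta(u)s_2/N$ converges over a block to $B$ on $[0,b]$. By the definition of $\beta$, the sum of $Y_m/(2m)$ over the block converges jointly to $\int_0^bB$. This holds along every sequence for which $u$ and the rescaled initial value converge. Hence for large $n$ the walk satisfies the analogue of~(\ref{eq.FK}) in every block, even if the block is also required to have at most $n$ steps.

Since $\beta$ changes by $o(1)$ over a block, each block that ends in $(2\eps,3\eps)$ starts the next one well inside $[\eps,4\eps]$. In the last, incomplete block we require the rescaled walk to stay in $(\eps,4\eps)$ and to take at most $n$ steps, which costs a factor that does not depend on $n$. The resulting paths are of the kind considered in Step 2. By~(\ref{eq.kappa2}) there are $(1+o(1))N\kappa(x)/(\alpha b)$ blocks. Combining the Markov property with Steps 1 and 2 and with~(\ref{eq.area}), the probability in question is at least
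\[\exp\left(-nI(x)-\frac{\alpha_\eps+\eps}{\alpha}\kappa(x)N-O(\eps N)\right)\]
for large $n$. The lemma follows as $\eps\to0$.
\end{proof}

\begin{prooft}{\bf\ref{thm.nonempty}.}
Part b) follows from Lemmas~\ref{lemma.upper} and~\ref{lemma.lower}, with $\theta=0$ for the first assertion and arbitrary $\theta>0$ for the second. For part a) write
\[P_n(m_1\ge j_n)=\sum_{l\ge0}P_n(s_1=j_n+l)\,P_n(s_2\le l\mid s_1=j_n+l).\]
The terms with $j_n+l>2n$ contribute $O(\lambda^n)$ by Lemma~\ref{lemma.apriori}. To the others apply Theorem~\ref{thm.ratio}, Theorem~\ref{thm.shape}.c with $K=1$, and dominated convergence. Since $\lambda^{-j}\pi_\lambda(j)\to\psi(\lambda)/\psi(p)$, the limit in part a) equals
\[\frac{\psi(\lambda)}{\psi(p)}\sum_{l\ge0}\lambda^l\sum_{i\le l}\pi_{x/\lambda}(i)
=\frac{\psi(\lambda)}{(1-\lambda)\psi(p)}\sum_{i\ge0}\lambda^i\pi_{x/\lambda}(i).\]
The last sum is $\psi(x/\lambda)/\psi(x)$.
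\end{prooft}

\section{Final remarks}\label{sec.final}

The connection probability governs the typical occupancy through $\pi_\lambda$, but it has little influence on congestion. In the results above it enters only the constant factors and the number of queues at the top level. The load, on the other hand, acquires a second meaning: it is the fraction of queues that must reach a level before the next level starts to fill.

Some questions are left open. We have evaluated $V$ along the curve $\bw$, and its infimum $I(x)$ over $\{u_1\ge x\}$, but we have no closed form at a general state. Theorem~\ref{thm.shape}.c excludes the thresholds $x_k$ and Theorem~\ref{thm.nonempty} excludes $x=\lambda$. We expect transition windows of order $n^{2/3}$ packets at these points, but have not proved this. Finally, Lemma~\ref{lemma.apriori} relies on frequent returns to the empty state, so the sampling policies LCQ($d$) and LCQ($d_n$) of~\cite{AD} require a different argument.

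\end{document}
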